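# Mean-SD risk minimization with comparable tails: the exact price of not estimating the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of the mean-SD criterion $\mathrm{MS}(h;\lambda)=\mathbf E L(h)+\sqrt{\lambda \mathbf V L(h)}$ when only second moments of the loss are bounded, so that the variance cannot be estimated at any uniform rate. We assume that the loss class has finite pseudo-dimension and comparable tails, meaning that on large examples the loss of one decision is at most about $\kappa$ times that of another. Lipschitz losses with bounded predictions have $\kappa=1$. We give a learner whose mean-SD value is at most $\inf_h \mathrm{MS}(h;(1+\kappa^2)\lambda)$ plus a sub-Gaussian remainder of order $n^{-1/2}$, up to a logarithm. With any factor below $1+\kappa^2$, no learner has a uniformly vanishing remainder. When tails are comparable pointwise, Holland's modified Sun-Huber objective, with one parameter reset, attains the optimal factor in expectation, with remainder $O(n^{-1/4})$ and no knowledge of $\kappa$. Finally, given $p\in(2,4]$ moments and variances bounded below, we find the minimax exponents for learning with factor one. If loss differences are bounded, the rate $n^{-1/2}$ requires $p=4$ at a prescribed $\lambda$, but only $p=8/3$ on average over $\lambda\in[1,2]$. All guarantees concern global minimizers of empirical objectives.

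## 1 Introduction

A learning algorithm is usually judged by the expectation of its random loss $L(h)=\ell(h;Z)$, where $h\in\mathcal H$ is the chosen decision and $Z$ is a fresh data point. When the spread of the loss also matters, a classical remedy going back to Markowitz [15] is to penalize it. Writing $m(h)$ and $\sigma(h)$ for the mean and standard deviation (SD) of $L(h)$, the *mean-SD* criterion is
$$
\mathrm{MS}(h;\lambda):=m(h)+\sqrt{\lambda}\,\sigma(h),\qquad \lambda\ge0. \tag{1}
$$
For bounded losses, its statistical theory is well developed. Maurer and Pontil [16] showed that minimizing the sample version of (1) gives fast rates whenever a good decision has small variance, and Duchi and Namkoong [6] obtained similar rates from a convex surrogate. Uniform convergence for wider families of criteria is treated in [12, 13].

Heavy tails change the picture. The mean can still be estimated and minimized with sub-Gaussian confidence under finite variance [3, 4, 5], but a penalty based on the sample variance offers only polynomial protection [20]. Holland [10] posed the problem of minimizing (1) knowing only that the variance is finite, and without estimating it accurately. He proposed an objective built on the concomitant scaling of Sun [17], related it to (1), and found that it works well in experiments. That work gives no bound on the mean-SD value of the learned decision, and leaves open which guarantees are possible.

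In this paper we answer that question for classes of finite pseudo-dimension whose losses have comparable tails. We ask for the smallest factor $K$ for which a learner $H_n$, using $n$ IID examples, can guarantee
$$
\mathrm{MS}(H_n;\lambda)\le \inf_{h\in\mathcal H}\mathrm{MS}(h;K\lambda)+o(1) \tag{2}
$$
uniformly over problems with bounded second moments. If the tails of different decisions agree up to a ratio $\kappa$, the answer is $K=1+\kappa^2$. In particular, for Lipschitz losses with bounded predictions, the worst-case cost of not knowing the variance is exactly a doubling of $\lambda$. Background and assumptions are in §2, the results are in §3, and all proofs are in the appendix.

## 2 Background

We first explain why the variance is an obstacle (§2.1) and recall the objective of [10] (§2.2). We then introduce our structural assumption (§2.3) and summarize the results (§2.4).

### 2.1 Hidden variance

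Add to any distribution an atom of mass $n^{-2}$ at the point $nt$. As $n$ grows, the mean is essentially unchanged, the variance increases by about $t^2$, and a sample of size $n$ almost never contains the atom. This is the device of Bahadur and Savage [1]. It shows that the variance cannot be estimated uniformly under a second moment bound. One can exclude the problem by assuming that a known share of the variance lies in the bulk of the distribution, as in recent work on confidence intervals [9]. We make no such assumption.

### 2.2 Concomitant scaling

Let $\rho(x)=\sqrt{1+x^2}-1$. Sun [17] estimates a mean by minimizing a $\rho$-based objective jointly in location and scale, following Huber's idea of a concomitant scale [11]. Holland's *modified Sun-Huber objective* adds a linear term in the location:
$$
\widehat C_n(h;a,b):=\alpha a+\beta b+\frac bn\sum_{i=1}^n\rho\Big(\frac{\ell(h;Z_i)-a}{b}\Big),\qquad a\in\mathbb R,\ b>0. \tag{3}
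$$
In [10] the sum carries a third weight, which we normalize to one. The hope expressed there is that the fitted scale is good enough for learning, even though it is not an accurate estimate of the SD.

### 2.3 A bridge between decisions

Hidden variance does the most harm when it affects one decision and spares the others. In many problems this cannot happen, because an extreme example is bad for every decision. We say that tails are *pointwise comparable* with ratio $\kappa\ge1$ if, for some $D\ge0$, almost surely
$$
|L(h')|\le\kappa|L(h)|+D\qquad\text{for all }h,h'\in\mathcal H. \tag{4}
$$
This condition does not restrict how heavy the tails are. Here are three examples.

- A loss that is Lipschitz in a bounded prediction, such as the absolute, Huber or quantile loss, satisfies (4) with $\kappa=1$.
- The squared loss with predictions in $[-B,B]$ satisfies (4) with $\kappa=1+\eta$ and $D=4B^2(1+1/\eta)$, for every $\eta>0$.
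- An importance-weighted loss satisfies (4) with $D=0$ if the action probabilities of the candidate policies differ by at most a factor $\kappa$.

Our main upper bound needs only an averaged form of (4). Let $G=G(Z)$ be a known envelope, so that $|L(h)|\le G$ for all $h$, and write $\|X\|_G:=(\mathbf E[X^2\mid G])^{1/2}$. We say that tails are *comparable* with ratio $\kappa\ge1$ if, for some $\bar\kappa\ge\kappa$ and $D\ge0$, and all $h,h'$, almost surely
$$
\|L(h')\|_G\le\kappa\|L(h)\|_G+D,\qquad G\le\bar\kappa\|L(h)\|_G+D. \tag{5}
$$
Condition (4) implies (5) with $G=\sup_h|L(h)|$ and $\bar\kappa=\kappa$.

Condition (5) also allows heavy-tailed features. Take $Z=(x,y)\in\mathbb R^{j}$, the loss $|y-\langle h,x\rangle|$ with $\|h\|\le1$, and $G=\sqrt2\|Z\|$. If $\mathbf E[ZZ^\top\mid\|Z\|]$ has condition number at most $\chi$ whenever $G>D$, then (5) holds with $\kappa^2=2\chi$ and $\bar\kappa^2=2\chi j$.

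Under either condition, we measure the scale of the problem by
$$
R:=D+\kappa\sup_h\|L(h)\|_2 .
$$
This is finite as soon as one loss has finite variance.

### 2.4 Overview of contributions and limitations

Theorems 1 and 2 show that under (5) the best factor in (2) is $1+\kappa^2$. For finite classes, it is attained with a remainder of optimal order in the sample size, class size and confidence level. Theorem 3 shows that under (4), objective (3) attains the same factor once $\alpha$ is set appropriately. Theorem 4 describes when extra moments make minimizing (1) easier than estimating it. To our knowledge, these are the first guarantees for the mean-SD value of a learned decision that are uniform over losses with only bounded second moments. The question is similar in form to finding the optimal approximation factor in density estimation [2], although the mechanism is different.

There are several limitations. The empirical objectives are non-convex, and we neither analyze an optimizer nor report experiments. The factor is optimal in the worst case over problems with a given $\kappa$, and a particular loss class may allow a smaller one. We also do not know whether the remainder in Theorem 3 is tight for objective (3).

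## 3 Theory

Throughout, $Z_1,\dots,Z_n$ are IID copies of $Z$, and the class $\{\ell(h;\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $d$, where $d\ge1$. Put $d_n:=\min\{d\log n,\log|\mathcal H|\}$. We make the usual measurability assumptions and assume that empirical minima over $h$ are attained. The letter $C$ denotes universal constants, and $C_\lambda$ denotes constants depending only on $\lambda$.

### 3.1 An algorithm for finite samples

We shrink the largest examples by weights that are shared across all decisions, and then apply the sample variance penalization of [16]. Taking the threshold to be an order statistic of a separate sample follows [14], and shrinking a whole observation according to its size follows [7].

> **Algorithm 1** (Shared shrinkage)
>
> **Inputs:** data $Z_1,\dots,Z_n$, envelope $G$, and parameters $\bar\kappa\ge1$, $\delta\in(0,1)$, $\lambda\ge0$.
>
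> **Set:** $N=\lfloor n/2\rfloor$, $\ k=\lceil C_0\bar\kappa^2(d_n+\log(e/\delta))\rceil$, and $\varepsilon=\sqrt{k/N}$.
>
> **Set:** $M$ to the $k$th largest of $G(Z_1),\dots,G(Z_N)$. Let $w(z)=1$ if $G(z)\le M$, and $w(z)=M/G(z)$ otherwise.
>
> **Set:** $m_n(h)$ and $s_n(h)$ to the mean and SD of the empirical distribution of $w(Z_i)\ell(h;Z_i)$, $N<i\le2N$.
>
> **Minimize:** $m_n(h)+(\sqrt\lambda+3\varepsilon)s_n(h)$ over $\mathcal H$, and return the minimizer $H_\lambda$.

Here $C_0$ is a sufficiently large universal constant. The algorithm uses neither $D$ nor any bound on the variance.

**Theorem 1.** *Assume finite variance, condition (5), and $n\ge4k$. With probability at least $1-\delta$, for all $\lambda\ge0$ and all $h\in\mathcal H$,*
$$
\mathrm{MS}(H_\lambda;\lambda)\le \mathrm{MS}\big(h;(1+\kappa^2)\lambda\big)+8\kappa\,\varepsilon\,\sigma(h)+11\sqrt\lambda\,\varepsilon R+45\,\varepsilon^2R .
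$$

To see where the factor comes from, split the variance of a competitor into a visible part $s^2$ and a hidden part $t^2$. The learner can compete with $s$, and its own hidden part is at most about $\kappa^2t^2$. It therefore pays at most $s+\kappa t\le\sqrt{1+\kappa^2}\sqrt{s^2+t^2}$.

This argument alone does not give the stated remainder. Only about $k$ examples are shrunk, so $s_n(h)$ can have a relative error that does not vanish with $n$. The proof shows that this error is a small fraction of the *smallest* visible SD in the class, and that the preceding argument has enough slack to absorb it.

At $\lambda=0$, Theorem 1 reads $m(H_0)\le m(h)+8\kappa\varepsilon\sigma(h)+45\varepsilon^2R$. This has the form of the fast-rate bounds proved for bounded losses in [6, 16]. Those rates therefore survive under finite variance and comparable tails.

### 3.2 Optimality of the factor and the remainder

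**Theorem 2.** *Fix $\lambda>0$. The following statements hold for every learner $H_n$, randomized or not.*

*(i) Let $\kappa\ge1$ and $0\le K<1+\kappa^2$. Take $\mathcal H=[0,1]$ and $\ell(h;x,y)=|y-hx|$. There is $c=c(\kappa,K,\lambda)>0$ such that, for all large $n$, some distribution satisfying (4) with $D=1$ and $\sup_h\|L(h)\|_2\le2+\kappa^2$ has*
$$
\mathbf E\,\mathrm{MS}(H_n;\lambda)\ge\inf_h\mathrm{MS}(h;K\lambda)+c .
$$
*Likewise, for some such distribution, the gap is at least $c$ with probability at least $1/3$.*

*(ii) Let $J\ge2$, $\delta\le1/10$ and $n\ge\log(J/\delta)$. Take $\mathcal H=\{1,\dots,J\}$ and $\ell(h;z)=z_h$ for $z\in\{0,1\}^J$. For some distribution, with probability greater than $\delta$, for every $K\ge0$,*
$$
\mathrm{MS}(H_n;\lambda)\ge\inf_h\mathrm{MS}(h;K\lambda)+\sqrt{\frac{\lambda\log(J/\delta)}{20n}} .
$$

Part (i) shows that the factor cannot be improved even for a convex loss in one dimension. Since $\kappa$ is arbitrary, it also shows that finite variance alone permits no finite factor. Some assumption linking the tails of different decisions is therefore needed.

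### 3.3 Links to the modified Sun-Huber objective

We return to (3). Given the target weight $\lambda>0$, set
$$
\alpha=\sqrt{\frac{2\beta}{1+\lambda}},\qquad 0<\beta\le\frac{\lambda^2}{8(1+\lambda)}, \tag{6}
$$
and let $H_n$ minimize $h\mapsto\inf_{a,b}\widehat C_n(h;a,b)$.

**Theorem 3.** *Assume finite variance, condition (4), and setting (6). Then*
$$
\mathbf E\,\mathrm{MS}(H_n;\lambda)\le\inf_h\mathrm{MS}\big(h;(1+\kappa^2)\lambda\big)+C_\lambda R\Big(\sqrt\beta+\sqrt{\frac d{n\beta}}\Big).
$$
*For each fixed such distribution, we also have $\mathbf E\,\mathrm{MS}(H_n;\lambda)\to\inf_h\mathrm{MS}(h;\lambda)$ whenever $\beta\to0$ and $n\beta\to\infty$.*

The objective thus attains the optimal factor for every $\kappa$ at once, without an envelope or sample splitting. By Theorem 2, the convergence in the last sentence cannot be uniform.

The choice $\beta\propto n^{-1/2}$, motivated in [10] by optimization considerations, balances the two error terms and gives a remainder of order $n^{-1/4}$. Our choice of $\alpha$ differs from that in [10]. By (6), the weight being targeted is $\lambda=2\beta/\alpha^2-1$, which diverges as $\beta\to0$ if $\alpha=\beta$.

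### 3.4 Comparison with variance estimation

With more than two moments, factor one becomes attainable, and we can ask whether it requires estimating the variance. Let $\Lambda:=\sup_{h,h'}|L(h)-L(h')|$. For $2<p\le4$ and $p\le q\le\infty$, consider problems with
$$
\|G\|_p\le4,\qquad\|\Lambda\|_q\le4,\qquad\inf_h\sigma(h)\ge1/2. \tag{7}
$$
We do not assume (5) here. For a learner returning a decision $H_\lambda$ for each $\lambda$, put $\mathcal E(\lambda):=\mathrm{MS}(H_\lambda;\lambda)-\inf_h\mathrm{MS}(h;\lambda)$. Define
$$
\theta_{\rm fix}:=1-\frac2p,\qquad\theta_{\rm avg}:=\min\Big\{\frac12,\ 1-\frac1p-\frac1q,\ 2-\frac4p\Big\}.
$$

**Theorem 4.** *(i) Assume (7), and run Algorithm 1 with $\delta=1/100$ and $n\ge4k$. With probability at least $0.9$,*
$$
\sup_{\lambda\in[1,2]}\mathcal E(\lambda)\le C(k/n)^{\theta_{\rm fix}},\qquad\int_1^2\mathcal E(\lambda)\,d\lambda\le C(k/n)^{\theta_{\rm avg}} .
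$$

*(ii) Take $\mathcal H=\{0,1\}$ and $\ell(h;z)=z_h$ for $z\in\mathbb R^2$. Fix any learner, any estimator $\widehat\sigma$ of $\sigma(0)$, and any $\lambda_0\in[1,2]$. Each of the following events has probability at least $1/4$ under some distribution satisfying (7):*
$$
\mathcal E(\lambda_0)\ge\frac{n^{-\theta_{\rm fix}}}C,\qquad|\widehat\sigma-\sigma(0)|\ge\frac{n^{-\theta_{\rm fix}}}C,\qquad\int_1^2\mathcal E(\lambda)\,d\lambda\ge\frac{n^{-\theta_{\rm avg}}}C .
$$

The exponent $\theta_{\rm fix}$ is the familiar one for estimating a mean with $p/2$ moments [5]. At a prescribed weight, minimization is therefore as hard in the worst case as estimating the variance.

On average over the weight, minimization is strictly easier exactly when $p<4$ and $q>p$. In that case the leading error in the estimated variances is a single number shared by all decisions. It acts like a small change in $\lambda$, whose cost is of second order for most $\lambda$. For bounded loss differences ($q=\infty$), the exponent $1/2$ is reached at $p=8/3$.

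## A Technical appendix

Write $X^\circ=X-\mathbf EX$, $L^\circ(h)=L(h)-m(h)$ and $\|X\|=\|X\|_2$. Let $P$ denote the data distribution and $P_N$ the empirical measure of $N$ IID points.

### A.1 Basic facts

We use two standard bounds for a class $\mathcal F$ of pseudo-dimension at most $d$. Adding a fixed function, or multiplying by a fixed non-negative function, does not increase the pseudo-dimension. Squaring, or taking minima or maxima with constants, keeps it $O(d)$.

**Fact A.** If $\mathcal F$ has envelope $F$ and $1\le r\le2$, then
$$
\mathbf E\sup_{f\in\mathcal F}|(P_N-P)f|\le C\|F\|_r(d/N)^{1-1/r}.
$$
For $r=2$ this is [19, Thms. 2.6.7 and 2.14.1]. For $r<2$, apply that case to $f\,1\{F\le u\}$ with $u=\|F\|_r(N/d)^{1/r}$, and bound the rest by $2\mathbf E F1\{F>u\}$.

**Fact B.** Suppose $|f|\le M$ for all $f\in\mathcal F$, and
$$
\frac{\min\{d\log(2N),\log|\mathcal F|\}+\log(e/\delta)}N\le r^2\le1.
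$$
With probability at least $1-\delta/2$, for all $f\in\mathcal F$,
$$
|(P_N-P)f|\le C\big(\mathrm{sd}(f)\,r+Mr^2\big),\qquad|\mathrm{sd}_N(f)-\mathrm{sd}(f)|\le CMr,
$$
where $\mathrm{sd}$ and $\mathrm{sd}_N$ are the SDs under $P$ and $P_N$.

Both bounds follow from the uniform inequality $|(P_N-P)g|\le C(\|g\|r+Br^2)$, applied to $g=f^\circ$ with $B=2M$ and to $g=(f^\circ)^2$ with $B=4M^2$. For finite classes, this is Bernstein's inequality with a union bound. In general, both classes have $L_2$ covering numbers at most $(C/t)^{Cd}$ at radius $Bt$, under every measure. One then applies [8, Prop. 2.1] and Talagrand's inequality [18] at each dyadic level of $\|g\|$ between $B/\sqrt N$ and $B$.

The next lemma supplies the slack used in Theorem 1.

**Lemma 5.** *Let $s,t,u\ge0$, $\kappa\ge1$ and $\sigma=\sqrt{s^2+t^2}$. Then*
$$
s+\sqrt{u^2+\kappa^2t^2}-u\le\sqrt{1+\kappa^2}\,\sigma-\tfrac18\min\{u,\sigma\}.
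$$

*Proof.* If $t\le\sigma/4$, the left side is at most $(1+\kappa/4)\sigma$. The claim follows because $\sqrt{1+\kappa^2}\ge9/8+\kappa/4$ for $\kappa\ge1$.

If $t>\sigma/4$, use $\sqrt{x^2+y^2}\le x+y-\frac12\min\{x,y\}$ for $x,y\ge0$. The left side is then at most $s+\kappa t-\frac12\min\{u,\sigma/4\}$, and Cauchy–Schwarz finishes the proof. ∎

### A.2 Properties of the concomitant scale

Let $g_b(x):=b\rho(x/b)=\sqrt{x^2+b^2}-b$. Direct calculation gives
$$
x^2=2bg_b(x)+g_b(x)^2,\qquad|g_b'|\le1,\qquad0\le g_b''\le1/b,\qquad|x-bg_b'(x)|\le g_b(x). \tag{8}
$$
Under (6), put $\tau=\alpha\sqrt\lambda$, so that $\beta=(\alpha^2+\tau^2)/2$ and $\alpha(1+1/\lambda)\le1/2$. For square-integrable $X$, define
$$
\phi_X(s):=\frac s2+\frac{\mathbf Eg_{s/\tau}(X)}\tau,\qquad S(X):=\inf_{s>0}\phi_X(s),
$$
$$
\Phi(X):=\frac1\alpha\inf_{a\in\mathbb R,\,b>0}\big\{\alpha a+\beta b+\mathbf Eg_b(X-a)\big\}.
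$$
The map $(x,b)\mapsto g_b(x)$ is subadditive and positively homogeneous, and it is an increasing function of $|x|$. Hence $S$ is a seminorm that is monotone in $|X|$. Since $g_b(x)\le x^2/(2b)$, we also have $S(X)\le\|X\|$.

**Lemma 6.** *Under (6), $\ |\Phi(X)-\mathbf EX-\sqrt\lambda\,S(X^\circ)|\le C_\lambda\alpha\|X^\circ\|$.*

*Proof.* By translation, assume $\mathbf EX=0$. Note that $\tau S(X)=\inf_b\{\tau^2b/2+\mathbf Eg_b(X)\}$.

For the upper bound, take $a=-\alpha b$. By (8), $b|\mathbf Eg_b'(X)|\le\mathbf Eg_b(X)$, and so
$$
\mathbf Eg_b(X+\alpha b)\le(1+\alpha)\mathbf Eg_b(X)+\alpha^2b/2.
$$
The objective defining $\Phi$ is then at most $\tau^2b/2+(1+\alpha)\mathbf Eg_b(X)$. Thus $\Phi(X)\le(1+\alpha)\sqrt\lambda S(X)$.

For the lower bound, fix $b>0$. Since $\alpha<1$, an optimal $a$ exists, and it satisfies $\mathbf Eg_b'(X-a)=\alpha$. Put
$$
V=\mathbf Eg_b(X-a),\qquad O=\alpha a+\beta b+V,\qquad a'=a+\alpha b.
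$$
By (8), $|a'|\le V$ and $0\le\mathbf Eg_b(X-a')\le V-\alpha^2b/2$. Therefore
$$
O+\alpha V\ge\frac{\tau^2b}2+\Big(V-\frac{\alpha^2b}2\Big)\ge\tau S(X-a')\ge\tau S(X)-\tau V .
$$
Both summands in the second expression are non-negative, and $\alpha^2=\tau^2/\lambda$. The first inequality thus gives $V\le(1+1/\lambda)(O+\alpha V)$, so $V\le2(1+1/\lambda)O$. Consequently
$$
\tau S(X)\le O+(\alpha+\tau)V\le(1+C_\lambda\alpha)O.
$$
Take the infimum over $b$, divide by $\alpha$, and use $S(X)\le\|X\|$. ∎

**Lemma 7.** *Let $D\ge0$ and $U=(|X|-D)_+$. Then*
$$
\|X\|-S(X)\le\|U\|-S(U)+2\tau D. \tag{9}
$$
*If also $|X|\le\kappa|Y|+D$ with $\kappa\ge1$, then*
$$
\|X\|-S(X)+S(Y)\le\sqrt{1+\kappa^2}\,\|Y\|+2\tau D. \tag{10}
$$

*Proof.* Let $r=\|U\|$. Since $\partial_bg_b(x)\ge-x^2/(2b^2)$, we have $\phi_U'(s)\ge\frac12-\frac{r^2}{2s^2}$. Integrating from $r$ to $s$ when $s>r$ shows that, for all $s>0$,
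$$
\phi_U(s)-S(U)\ge\frac{(s-r)_+^2}{2s}.
$$
Put $b=s/\tau$. We have $0\le g_b(X)-g_b(U)\le D$, so the identity in (8) yields
$$
X^2-U^2\le2b\big(g_b(X)-g_b(U)\big)+2Dg_b(X).
$$
Take expectations and write $v=\phi_X(s)-S(U)\ge0$. Then
$$
\|X\|^2-2\tau D\phi_X(s)\le r^2+2s\big(\phi_X(s)-\phi_U(s)\big)\le r^2+2sv-(s-r)_+^2\le(r+v)^2 .
$$
Let $\phi_X(s)$ tend to $S(X)\le\|X\|$. This gives
$$
\|X\|(\|X\|-2\tau D)\le\big(r+S(X)-S(U)\big)^2,
$$
which implies (9).

For (10), put $Y_1=U/\kappa$ and $Y_2=|Y|-Y_1\ge0$. Then $S(Y)\le S(U)+\|Y_2\|$ and $\|Y_1\|^2+\|Y_2\|^2\le\|Y\|^2$. By (9), the left side of (10) is at most $\kappa\|Y_1\|+\|Y_2\|+2\tau D$. Cauchy–Schwarz completes the proof. ∎

## B Proofs of the main results

### Proof of Theorem 1

*The threshold.* Represent $G$ as a non-increasing function of a uniform variable. Then $P(G>M)\le U_{(k)}\le P(G\ge M)$, where $U_{(k)}$ is the $k$th smallest of $N$ uniforms. By Chernoff's bounds, with probability at least $1-2e^{-k/6}\ge1-\delta/2$,
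$$
P(G>M)\le2\varepsilon^2,\qquad P(G\ge M)\ge\varepsilon^2/2. \tag{11}
$$
Condition on a first half-sample satisfying (11). The weight $w$ is now a fixed function of $G$.

*Visible and hidden parts.* Define
$$
s(h)=\|wL^\circ(h)\|,\qquad t(h)=\|\sqrt{1-w^2}\,L^\circ(h)\|,\qquad s_0=\inf_hs(h).
$$
Then $\sigma(h)^2=s(h)^2+t(h)^2$. Centering (5) gives
$$
\|L^\circ(h')\|_G\le\kappa\|L^\circ(h)\|_G+2R,\qquad G\le\bar\kappa\big(\|L^\circ(h)\|_G+R\big).
$$
Multiply the first inequality by $\sqrt{1-w^2}$, which vanishes on $\{G\le M\}$, and take $L_2$ norms. By (11),
$$
t(h')\le\kappa t(h)+3\varepsilon R. \tag{12}
$$
On $\{G\ge M\}$, the second inequality gives $M=wG\le\bar\kappa(w\|L^\circ(h)\|_G+R)$. By (11), it follows that $s(h)\ge(M/\bar\kappa-R)\varepsilon/\sqrt2$ for every $h$. Hence
$$
M\le\bar\kappa\big(R+\sqrt2s_0/\varepsilon\big). \tag{13}
$$

*Estimation errors.* Let
$$
X_h=wL(h)=m(h)+wL^\circ(h)-(1-w)m(h).
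$$
We have $|\mathbf EwL^\circ(h)|=|\mathbf E(1-w)L^\circ(h)|\le\sqrt2\varepsilon\sigma(h)$. Since $|m(h)|\le R$ and $\sigma(h)\le R$,
$$
|\mathbf EX_h-m(h)|\le\sqrt2\varepsilon\sigma(h)+2\varepsilon^2R,\qquad|\mathrm{sd}(X_h)-s(h)|\le3\varepsilon R.
$$
The functions $X_h$ are bounded by $M$. Apply Fact B to the second half-sample with $r=\varepsilon/(\bar\kappa\sqrt{C_0})$. By (13), $Mr\le\sqrt{2/C_0}\,(\varepsilon R+s_0)$.

Choose $C_0$ so large that the constant of Fact B satisfies $CMr\le(\varepsilon R+s_0)/16$ and $Cr\le\varepsilon$. With conditional probability at least $1-\delta/2$, for all $h$,
$$
|m_n(h)-m(h)|\le3\varepsilon\sigma(h)+6\varepsilon^2R,\qquad|s_n(h)-s(h)|\le\frac{s_0}{16}+4\varepsilon R. \tag{14}
$$

*Comparison.* Fix $\lambda$ and $h$, and write $H=H_\lambda$, $\gamma=\sqrt\lambda+3\varepsilon$ and $u=s(H)$. Empirical optimality and (14) give
$$
m(H)-3\varepsilon\sigma(H)\le m(h)+3\varepsilon\sigma(h)+\gamma\Big(s(h)-u+\frac{s_0}8\Big)+8\gamma\varepsilon R+12\varepsilon^2R .
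$$
By (12),
$$
\gamma\sigma(H)\le\gamma\sqrt{u^2+\kappa^2t(h)^2}+3\gamma\varepsilon R.
$$
Add these two inequalities. Since $\min\{u,\sigma(h)\}\ge s_0$, Lemma 5 absorbs the term $s_0/8$, leaving
$$
\mathrm{MS}(H;\lambda)\le m(h)+\big(3\varepsilon+\gamma\sqrt{1+\kappa^2}\big)\sigma(h)+11\gamma\varepsilon R+12\varepsilon^2R .
$$
Substitute for $\gamma$ and use $3(1+\sqrt{1+\kappa^2})\le8\kappa$. ∎

### Proof of Theorem 2

*(i)* Put $\gamma=\sqrt\lambda$, and choose $\eta\in(0,1)$ so small that
$$
\Delta:=1+\kappa^2-\eta-\sqrt{K(1+\kappa^2)}>0.
$$
Let $\xi\in\{\pm1\}$ have mean $\mu$ and SD $s=\sqrt{1-\mu^2}$, where $\mu\in(0,1)$ solves $\mu=(1-\eta)\gamma s$. Call $\mathrm{MS}(h;\lambda)-\inf_{h'}\mathrm{MS}(h';K\lambda)$ the gap of $h$.

Under $P_0$, let $(x,y)=(1,\xi)$. Then $L(h)=1-h\xi$ and $\mathrm{MS}(h;\lambda)=1+\eta\gamma sh$. Since $L(0)\equiv1$, the gap of $h$ is at least $\eta\gamma sh$.

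Under $P_1$, replace the example with probability $n^{-2}$ by $(x,y)=n\kappa s\,(\kappa-1,\kappa)$. The loss at this point is $nA(h)$, where
$$
A(h)=\kappa s\big(\kappa-(\kappa-1)h\big)\in[\kappa s,\kappa^2s].
$$
Both distributions satisfy (4) with $D=1$, as well as the stated moment bound. Under $P_1$, uniformly in $h$,
$$
m(h)\to1-h\mu,\qquad\sigma(h)^2\to s^2h^2+A(h)^2 .
$$
Using $\mu\le\gamma s\kappa$, we obtain
$$
\mathrm{MS}(h;\lambda)\ge1+\gamma s\kappa^2(1-h)-o(1),\qquad\mathrm{MS}(1;K\lambda)=1-\mu+\gamma s\sqrt{K(1+\kappa^2)}+o(1).
$$
So the gap of $h$ under $P_1$ is at least $\gamma s(\Delta-\kappa^2h)-o(1)$.

The first lower bound increases in $h$ and the second decreases. Apart from the $o(1)$ term, both are affine and equal $\eta\gamma sh_0>0$ at $h_0=\Delta/(\eta+\kappa^2)$. The laws of the two samples are within $1/n$ in total variation.

Hence either $\mathbf E_0H_n\ge h_0$ or $\mathbf E_1H_n\le h_0+1/n$. Similarly, either $H_n\ge h_0$ with probability at least $1/2$ under $P_0$, or $H_n<h_0$ with probability at least $1/2-1/n$ under $P_1$. Both claims follow with $c=\eta\gamma sh_0/2$.

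*(ii)* Let
$$
\pi=\frac1{2n}\log\frac{J-1}{5\delta},\qquad\text{so that}\qquad\frac{\log(J/\delta)}{10n}\le\pi\le\frac12.
$$
Under $P_j$, let $z_j=0$ and let the other coordinates be independent Bernoulli$(\pi)$. Then $\inf_h\mathrm{MS}(h;K\lambda)=0$, while $\mathrm{MS}(h;\lambda)\ge\sqrt{\lambda\pi/2}$ for $h\ne j$.

Draw $j$ uniformly. Its posterior is uniform on the coordinates that vanish throughout the sample. The probability of not returning $j$ is therefore at least
$$
\tfrac12\Big[1-\big(1-(1-\pi)^n\big)^{J-1}\Big]\ge\tfrac14\min\{1,(J-1)e^{-2\pi n}\}=\tfrac54\delta .
$$
The same lower bound holds under some $P_j$. ∎

### Proof of Theorem 3

Condition (4) gives $|L^\circ(h')|\le\kappa|L^\circ(h)|+2R$. Apply (10) with $X=L^\circ(h')$ and $Y=L^\circ(h)$, and apply Lemma 6 to both losses. For all $h,h'$, this yields
$$
\mathrm{MS}(h';\lambda)-\mathrm{MS}\big(h;(1+\kappa^2)\lambda\big)\le\Phi(L(h'))-\Phi(L(h))+C_\lambda\alpha R. \tag{15}
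$$
Let $W=\sup_{h,a,b}|(P_n-P)g_b(L(h)-a)|$. Empirical optimality gives
$$
\Phi(L(H_n))-\Phi(L(h))\le2W/\alpha .
$$
The function $t\mapsto g_b''(t-a)/2$ is a probability density, and differentiation in $x$ verifies that
$$
g_b(x-a)-g_b(-a)=\int\big(|x-t|-|t|\big)\,\tfrac12g_b''(t-a)\,dt .
$$
Hence $W\le\sup_{h,t}\big|(P_n-P)\big(|L(h)-t|-|t|\big)\big|$.

Now $|x-t|-|t|$ equals $x-2\min\{x,t\}$ for $t\ge0$, and $2\max\{x,t\}-x$ for $t<0$. The three classes
$$
\{L(h)\},\qquad\{\min(L(h),t):t\ge0\},\qquad\{\max(L(h),t):t<0\}
$$
have pseudo-dimension $O(d)$. They share the envelope $\Gamma=\sup_h|L(h)|$, and $\|\Gamma\|\le R$. Fact A gives $\mathbf EW\le CR\sqrt{d/n}$. Together with (15) and (6), this proves the bound.

For the last assertion, (9) shows that for every $u>0$,
$$
0\le\sigma(h)-S(L^\circ(h))\le\|(\Gamma+R-u)_+\|+2\tau u .
$$
Let $\tau\to0$ and then $u\to\infty$. By Lemma 6, $\Phi(L(h))\to\mathrm{MS}(h;\lambda)$ uniformly in $h$. Also $\mathbf EW/\alpha\to0$ when $n\beta\to\infty$, and the assertion follows. ∎

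### Proof of Theorem 4

*(i)* Put $\pi=k/n$ and $a=\min\{1/2,\,1-1/p-1/q\}$, and note that $a\ge\theta_{\rm fix}$. By (7), $\mathcal E$ is bounded on $[1,2]$. We may therefore assume that $\pi^{\theta_{\rm fix}}$ is below a small universal constant.

*One shared error.* Condition on (11), which does not use (5). Let $P_N$ refer to the second half-sample. Fix $h_1\in\mathcal H$, and put $Q_h=L(h)^2-L(h_1)^2$. Then $|Q_h|\le2G\Lambda$, and Hölder's inequality gives $\|G\Lambda\|_{1/(1-a)}\le16$.

Define $c=\mathbf EL(h_1)^2-P_Nw^2L(h_1)^2$. Then
$$
s_n(h)^2+c-\sigma(h)^2=\big(P_Nw^2Q_h-\mathbf EQ_h\big)-\big(m_n(h)^2-m(h)^2\big).
$$
By Hölder's inequality and (11), inserting the weights changes $\mathbf EL(h)$, $\mathbf EL(h_1)^2$ and $\mathbf EQ_h$ by at most $C\pi^{1/2}$, $C\pi^{\theta_{\rm fix}}$ and $C\pi^a$, respectively.

All the classes involved have pseudo-dimension $O(k)$. Fact A, with $r=2$, $p/2$ and $1/(1-a)$, bounds the expected sampling errors by the same three quantities. By Markov's inequality, with overall probability at least $0.9$,
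$$
\sup_h|m_n(h)-m(h)|\le C\pi^{1/2},\qquad|c|\le C\pi^{\theta_{\rm fix}},\qquad\sup_h|s_n(h)^2+c-\sigma(h)^2|\le C\pi^a .
$$
In particular, $1/4\le s_n(h)\le5$. On this interval, $f(s)=\sqrt{s^2+c}$ satisfies $|f'-1|\le\eta:=C\pi^{\theta_{\rm fix}}\le1/4$. Moreover, $|f(s_n(h))-\sigma(h)|\le C\pi^a$ for every $h$.

*The cost of the shared error.* For $\gamma>0$, let $H(\gamma)$ minimize $m_n+\gamma s_n$, chosen to agree with Algorithm 1, and put $u(\gamma)=s_n(H(\gamma))$. Comparing the optimality conditions at two weights shows that $u$ is non-increasing.

Let $F_\gamma(h)=m_n(h)+\gamma f(s_n(h))$. Fix $\gamma\in[1,2]$ and $h\in\mathcal H$. By the mean value theorem, for some $\gamma'$ with $|\gamma'-\gamma|\le2\eta$,
$$
\begin{aligned}
F_\gamma(H(\gamma))-F_\gamma(h)&=m_n(H(\gamma))-m_n(h)+\gamma'\big(u(\gamma)-s_n(h)\big)\\
&\le m_n(H(\gamma))-m_n(H(\gamma'))+\gamma'\big(u(\gamma)-u(\gamma')\big)\\
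&\le(\gamma'-\gamma)\big(u(\gamma)-u(\gamma')\big).
\end{aligned}
$$
The two inequalities use optimality at $\gamma'$ and at $\gamma$, respectively. Taking $\gamma=\sqrt\lambda+3\varepsilon\in[1,2]$, we obtain
$$
\mathcal E(\lambda)\le C\pi^a+2\eta\big(u(\gamma-2\eta)-u(\gamma+2\eta)\big).
$$
Since $0\le u\le5$, this gives the first bound. The integral of $u(\gamma-2\eta)-u(\gamma+2\eta)$ over $[1,2]$ telescopes and is at most $20\eta$. As $d\lambda\le3\,d\gamma$, we get $\int_1^2\mathcal E(\lambda)\,d\lambda\le C(\pi^a+\eta^2)$, which is the second bound.

*(ii)* Take $G=\max_h|L(h)|$. We use the following observation three times. Suppose two distributions give samples within total variation $1/2$, and have opposite optimal decisions for every weight in a set $I$, which is a point or an interval. Then under one of them, with probability at least $1/4$, the learner is wrong on at least half of $I$.

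Let $\xi,\xi'$ be independent uniform signs, and put $\nu=1/(10n)$. Independently, let $T$ equal $\pm\nu^{-1/p}$ with probability $\nu/2$ each, and $0$ otherwise. Then $\|T\|_p=1$ and $v:=\mathbf ET^2=\nu^{\theta_{\rm fix}}\le1$. All three pairs below satisfy (7).

*First pair.* Compare
$$
L(h)=\xi+h(\xi'-\zeta)\qquad\text{with}\qquad L(h)=\xi+h(\xi'-\zeta)+T,
$$
where $\zeta\in(0,1)$ is chosen below. The samples are within total variation $1/10$. The values of $\sigma(0)$ differ by $\sqrt{1+v}-1\ge v/3$, which proves the claim about estimation.

Let $\psi(x)=\sqrt{2+x}-\sqrt{1+x}$. At weight $\lambda=\gamma^2$, the difference $\mathrm{MS}(1;\lambda)-\mathrm{MS}(0;\lambda)$ equals $\gamma\psi(0)-\zeta$ under the first distribution and $\gamma\psi(v)-\zeta$ under the second. We have $0<\psi<1/2$ and
$$
\Delta:=\psi(0)-\psi(v)\in[v/16,\,1/10].
$$
Given $\gamma_0\in[1,\sqrt2]$, set $\zeta=\gamma_0(\psi(0)+\psi(v))/2$. Whenever $|\gamma-\gamma_0|\le\Delta/2$, the optimal decisions are opposite, and a wrong choice costs at least $\Delta/4$.

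Taking $\gamma_0=\sqrt{\lambda_0}$ proves the claim for a prescribed weight. Taking $\gamma_0=1.2$ bounds the integral below by $\Delta^2/8\ge n^{-(2-4/p)}/C$.

*Second pair.* For $j=0,1$, let
$$
L(h)=\xi+T\big(1+\nu^{1/p-1/q}\,1\{h\ne j\}\big).
$$
The samples are within total variation $1/10$. Both decisions have mean zero and variance at most $5$, and their variances differ by at least $2\nu^{1-1/p-1/q}$. A wrong choice therefore costs at least $n^{-(1-1/p-1/q)}/C$ at every $\lambda\in[1,2]$.

*Third pair.* Let $L(h)=(2h-1)\xi''$, where $\xi''\in\{\pm1\}$ has mean $\pm1/(4\sqrt n)$. By Pinsker's inequality, the samples are within total variation $1/2$. The two decisions have equal variance, and a wrong choice costs $1/(2\sqrt n)$ at every $\lambda$.

The pair corresponding to the smallest of the three exponents gives the lower bound $n^{-\theta_{\rm avg}}/C$ on the integral. ∎
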